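\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\af}{\alpha_{\mathrm{fix}}}
\newcommand{\au}{\alpha_{\mathrm{all}}}
\newcommand{\cost}{\mathcal{J}}

\title{Sharp Thresholds for Coordinatewise and Bregman Stationarity\\ in Gaussian Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the local optimality conditions of sparsity constrained least squares imply exact recovery. We consider $m$ noiseless Gaussian measurements of an $s$-sparse vector in $\R^n$, where $s\to\infty$, $n/s\to\infty$ and $m\sim\alpha s\log(n/s)$. All statements hold with probability tending to one. If $\alpha>8/(4\log 2-1)\approx4.51$, a fixed signal is the only coordinatewise minimum. If $\alpha$ is smaller and the signal has $s$ nonzero entries of equal magnitude, there is a spurious one. It is stationary for every separable Bregman kernel that majorizes the objective, and it cannot be improved by exchanging a small constant fraction of its support. For all $s$-sparse signals at once, the transition is at $\alpha\approx9.71$. The same constants are the thresholds for a swap method to succeed from every starting support. We also find the exact thresholds for $L$-stationarity for every fixed $L>1$, with columns of unit expected squared norm, and give a variational criterion for signals of arbitrary shape.
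\end{abstract}

\section{Introduction}
Compressed sensing asks for a vector $x^*\in\R^n$ with at most $s$ nonzero entries, given $m\ll n$ measurements $b=Ax^*$. Hard thresholding and exchange methods work directly on the model
\begin{equation}\label{eq:model}
\begin{array}{ll}
\underset{x}{\min} & f(x)=\tfrac12\|Ax-b\|^2\\
\text{s.t.} & \|x\|_0\le s .
\end{array}
\end{equation}
Each such method stops at a point that satisfies some necessary optimality condition. Beck and Eldar \cite{BE} introduced $L$-stationarity and coordinatewise (CW) minimality. Akta\c{s} and P{\i}nar \cite{AP} introduced one condition for each separable Bregman kernel, in particular for each diagonal scaling matrix (DSM), and showed that CW minima satisfy all of them. In their noiseless Gaussian experiments, cycling through several DSMs improved recovery on the harder instances. They attribute this to a wrong point being stationary for one DSM and not for another.

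This explanation raises a quantitative question. How many measurements are needed before these conditions exclude every wrong point, and how much can be gained by adding more kernels?

We answer the question when $A$ has independent $\mathcal N(0,1/m)$ entries, $s\to\infty$, $n/s\to\infty$ and $m\sim\alpha s\log(n/s)$. Put $\psi(t)=t-1-\log t$ and
\begin{equation}\label{eq:thresholds}
\af(\gamma)=\frac{2}{\min\limits_{t>0}\{\psi(t)+t^2/\gamma^2\}},\qquad
\au(\gamma)=\frac{4}{\min\limits_{t>0}\{\psi(t)+\log(1+t^2/\gamma^2)\}} .
\end{equation}
For fixed $L>1$, spurious $L$-stationary points disappear at $\alpha=\af(L)$ for the worst signal chosen independently of $A$. They disappear at $\alpha=\au(L)$ for all signals simultaneously. For CW minimality, and for stationarity with respect to all separable majorizing kernels together, the two thresholds are
\[
\af(1)=\frac{8}{4\log2-1}\approx4.51,\qquad \au(1)\approx9.71 .
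\]
The Lipschitz constant $\|A\|^2$ tends to infinity in this regime, so the classical condition admits spurious points for every $\alpha$. The full family of kernels therefore gains an unbounded factor. It still does not reach $\ell_1$ minimization, which recovers a fixed signal as soon as $\alpha>2$.

\subsection{Related Work}
For $\ell_1$ minimization the picture is precise. In our regime its threshold for a fixed signal is $\alpha=2$, and $\alpha>2e$ suffices for all signals \cite{DT,CRPW}.

For (\ref{eq:model}), most guarantees are sufficient conditions based on restricted isometry. Examples are those for iterative hard thresholding (IHT) \cite{BD}, for exchange methods \cite{JTD}, and for recent scaled variants \cite{MZ}. Blanchard et al.\ \cite{BCTT} translate conditions of this kind into bounds for Gaussian matrices. Optimality under exchanges of several indices is studied in \cite{HM}, and further Bregman methods are developed in \cite{CHLY}.

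Two earlier works are closest to ours. Cartis and Thompson \cite{CT} exclude spurious fixed points of IHT by a union bound over supports, for a signal independent of a Gaussian matrix in the proportional regime. Their condition is sufficient, with no matching converse. Gamarnik and Zadik \cite{GZ} prove that exchange search succeeds when $m\ge Cs\log n$ for a large constant $C$. Under further assumptions they also exhibit an overlap gap when $m\le cs\log n$ for a small constant $c$. To our knowledge, the exact threshold was not known for any of the conditions considered here.

Our nonexistence proofs use a union bound, as in \cite{CT}, with the exact joint large deviation rate. The existence proofs combine three known ideas. The first is to study a random instance through a planted one \cite{AC}. The second is the Jensen argument for channel resolvability \cite{HK}, which we apply to the block structure of sparse regression codes \cite{VT}. The third is Talagrand's transport inequality \cite{Tal}. These yield a point that is nearly stationary, and a separate argument makes it exactly stationary. A similar gap between approximate and exact local optimality arises in random graphs and spin glasses \cite{DGZ,MSS}.

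\subsection{Notation}
We write $C_s=\{x\in\R^n:\|x\|_0\le s\}$. The support of $x$ is $I_1(x)$, and $M_s(x)$ is its $s$th largest entry in absolute value. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_\Sigma^2=x^T\Sigma x$. We put $\|x\|_{(s)}=\max_{|J|\le s}\|x_J\|$. The matrix $A_J$ consists of the columns of $A$ indexed by $J$. Subvectors are padded with zeros when needed, and $e_j$ is the $j$th unit vector. Logarithms are natural. A point is \emph{spurious} if it differs from $x^*$.

The abbreviation w.h.p.\ means with probability tending to one. A term $o(1)$ in such a statement is a deterministic null sequence, uniform over the quantified objects.

\subsection{Contributions and Organization of the Paper}
All probabilistic results concern the Gaussian regime above.
\begin{itemize}
\item Section \ref{sec:prelim} orders the optimality conditions and collects the probabilistic tools.
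\item Section \ref{sec:exist} gives a general method for proving that spurious stationary points exist.
\item Section \ref{sec:fixed} gives a variational criterion for an arbitrary fixed signal and derives $\af$. It also covers a budget $s$ larger than the true sparsity.
\item Section \ref{sec:all} derives $\au$.
\item Section \ref{sec:alg} treats CW minima and Bregman stationarity, the convergence of a swap method, and stability under noise above the thresholds.
\end{itemize}
The union bounds are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
Call $h(x)=\sum_ih_i(x_i)$ an \emph{admissible kernel} if it is differentiable on $\R^n$ and $h-f$ is convex. The relative smoothness constant is absorbed in $h$, and $h$ may depend on $A$ and $b$. With $D_h(y,x)=h(y)-h(x)-\nabla h(x)^T(y-x)$, admissibility gives
\begin{equation}\label{eq:descent}
f(y)\le f(x)+\nabla f(x)^T(y-x)+D_h(y,x).
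\end{equation}
A DSM is a positive diagonal matrix $D\succeq A^TA$. Its kernel is $\frac12x^TDx$.

\begin{definition}
A point $x\in C_s$ is
\begin{enumerate}
\item \emph{$L$-stationary} if $\nabla f(x)$ vanishes on $I_1(x)$ and $\|\nabla f(x)\|_\infty\le LM_s(x)$;
\item \emph{Bregman stationary} for $h$ if $y=x$ minimizes the right side of (\ref{eq:descent}) over $C_s$;
\item a \emph{CW minimum} if either $\|x\|_0<s$ and $f(x)\le f(x+te_j)$ for all $j,t$, or $\|x\|_0=s$ and $f(x)\le f(x-x_ie_i+te_j)$ for all $i\in I_1(x)$ and all $j,t$;
\item an \emph{$r$-swap minimum} if $f(x)\le f(y)$ for all $y\in C_s$ with $|I_1(y)\setminus I_1(x)|\le r$.
\end{enumerate}
\end{definition}

The $L$-stationary points are the fixed points of IHT with step $1/L$. The signal $x^*$ has all four properties. Let $L_2=\max_{|J|=2}\|A_J\|^2$. In the next lemma, (ii)$\Rightarrow$(iii) is from \cite{AP} and (ii)$\Rightarrow$(v) is from \cite{BE}.

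\begin{lemma}\label{lem:hier}
Each of the following properties of $x\in C_s$ implies the next:
(i) $x$ is an $r$-swap minimum for some $r\ge1$;
(ii) $x$ is a CW minimum;
(iii) $x$ is Bregman stationary for every admissible kernel;
(iv) $x$ is Bregman stationary for every DSM;
(v) $x$ is $L_2$-stationary.
\end{lemma}
\begin{proof}
If $\|x\|_0<s$, each property is equivalent to $\nabla f(x)=0$. Let $\|x\|_0=s$. Each property makes $\nabla f(x)$ vanish on $I_1(x)$, and (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(iv) are immediate.

Assume (ii) and put $\varphi_i(t)=\nabla_if(x)(t-x_i)+D_{h_i}(t,x_i)$. For $i\in I_1(x)$ we have $\varphi_i\ge0$. If also $j\notin I_1(x)$, then (\ref{eq:descent}) gives $\varphi_i(0)+\varphi_j(t)\ge0$. Any $y\in C_s$ drops at least as many indices of $I_1(x)$ as it adds. Pairing each added index with a dropped one gives $\sum_i\varphi_i(y_i)\ge0$, which is (iii).

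Assume (iv), and take $i\in I_1(x)$, $j\notin I_1(x)$ and $\lambda>L_2$. By the Schur complement criterion there is a DSM with $D_{ii}=D_{jj}=\lambda$, the other entries being large. The test point $y=x-x_ie_i-\lambda^{-1}\nabla_jf(x)e_j$ gives $|\nabla_jf(x)|\le\lambda|x_i|$. Now let $\lambda\downarrow L_2$.
\end{proof}

The following assumption is in force from here on.

\begin{assumption}\label{as:regime}
The entries of $A\in\R^{m\times n}$ are independent $\mathcal N(0,1/m)$. As $n\to\infty$, we have $s\to\infty$, $n/s\to\infty$ and $m/(s\log(n/s))\to\alpha\in(0,\infty)$.
\end{assumption}

It follows that $s=o(m)$ and $\log n=o(m)$. Since $k\log(es/k)\le s$, it also follows that
\begin{equation}\label{eq:count}
\log\binom nk\le\frac{k}{\alpha s}\,m+o(m)\qquad\text{uniformly for }k\le2s .
\end{equation}
A \emph{fixed signal} is a deterministic sequence of nonzero vectors $x^*\in C_s$. With it we fix a set $T\supseteq I_1(x^*)$ of size $s$.

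We use three standard facts.
\begin{itemize}
\item[(F1)] The singular values of an $m\times k$ matrix with independent $\mathcal N(0,1/m)$ entries, $k\le m$, are all within $\sqrt{k/m}+t$ of $1$ with probability at least $1-2e^{-mt^2/2}$ \cite{DS}.
\item[(F2)] If $Y\sim\chi^2_k$, then $\Pr(\psi(Y/k)\ge t)\le2e^{-kt/2}$. This is Chernoff's bound.
\item[(F3)] If $\mathbb Q=\mathcal N(0,I/m)$ in any dimension, every law $\mathbb P$ can be coupled with $\mathbb Q$ with mean squared distance at most $2\,\KL(\mathbb P\|\mathbb Q)/m$ \cite{Tal}.
\end{itemize}

\begin{lemma}\label{lem:uniform}
Let $x^*$ be a fixed signal and $P$ the orthogonal projector onto the range of $A_T$. There are constants $0<\mu_-<\mu_+$, depending only on $\alpha$, such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] $\mu_-\|d\|^2\le\|Ad\|^2\le\mu_+\|d\|^2$ for all $d\in C_{2s}$. Also $L_2\le1+o(1)$ and $\|A_T^TA_T-I\|=o(1)$.
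\item[(b)] Every unit vector $u$ supported on $k\le s$ indices outside $T$ satisfies
\[
\|PAu\|^2+\psi\big(\|(I-P)Au\|^2\big)\le\frac{2k}{\alpha s}+o(1).
\]
\item[(c)] For every set $U$ of size $2s$ and every unit vector $d$ supported in $U$,
\[
\frac{\|A_U^TAd\|^2}{\|Ad\|^2}-1-\log\|Ad\|^2\le\frac4\alpha+o(1).
\]
\item[(d)] For every set $S$ of size $s$, the least squares residual $r_S$ of $b$ on $A_S$ satisfies
\[
\|A^Tr_S\|_\infty^2\ge(2-o(1))\,\frac{\|r_S\|^2}{\alpha s}.
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{ap:uniform}. We close the section by evaluating (\ref{eq:thresholds}).

\begin{lemma}\label{lem:param}
The functions $\af$ and $\au$ are increasing continuous bijections of $(0,\infty)$. They are parametrized by $t\in(0,1)$, the minimizer in (\ref{eq:thresholds}), as follows:
\begin{align}
\gamma^2&=\frac{2t^2}{1-t}, & \frac{2}{\af(\gamma)}&=-\log t-\frac{1-t}{2},\label{eq:parfix}\\
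\gamma^2&=\frac{t^2(1+t)}{1-t}, & \frac{4}{\au(\gamma)}&=t-1-\log\frac{t(1+t)}{2}.\label{eq:parall}
\end{align}
\end{lemma}
\begin{proof}
Both objectives in (\ref{eq:thresholds}) tend to infinity at $0$ and at $\infty$. Setting their derivatives to zero gives the equations on the left, and substitution gives those on the right. As $t$ runs through $(0,1)$, the left expressions increase from $0$ to $\infty$ and the right ones decrease from $\infty$ to $0$.
\end{proof}
For $\gamma=1$ we get $t=1/2$ in (\ref{eq:parfix}). In (\ref{eq:parall}) we get the root $t\approx0.5437$ of $t^3+t^2+t=1$.

\section{Existence of Spurious Stationary Points}\label{sec:exist}
If $A^TA$ were the identity, no wrong point would satisfy the gradient bound strictly for $L=1$ together with a residual that the wrong columns help to reduce. However, $A$ has many subsets of columns, and some of them have an atypical Gram matrix $\Sigma$. We design $\Sigma$ so that it has a spurious point and then show that $A$ contains an approximate copy of it.

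Let $T_0\subseteq\{1,\dots,n\}$ be a set of at most $s$ prescribed columns, possibly empty. Let $V$ be a set of labels whose columns we are free to choose. Assume that the disjoint union $U=T_0\cup V$ has at most $2s$ elements. Let $\Sigma\succ0$ be indexed by $U$, let $x^*,\hat x\in\R^U$ be $s$-sparse, and let $\tau>0$. Put
\begin{equation}\label{eq:level}
d=x^*-\hat x,\qquad g=\Sigma d,\qquad p=g^Td,\qquad
\ell=\frac1\tau\max\Big\{\|g\|_\infty,\sqrt{\frac{2p}{\alpha s}}\Big\}.
\end{equation}
The second term of the maximum accounts for the gradient on the columns outside $U$. For $J\subseteq V$, let $\kappa(J)$ be the sum of $\psi$ over the eigenvalues of the principal submatrix of $\Sigma$ on $T_0\cup J$.

\begin{definition}\label{def:trap}
A deterministic sequence of such data is an \emph{$L$-trap} if the following hold.
\begin{itemize}
\item[(T1)] The matrix $\Sigma-I$ has rank at most two. The eigenvalues of $\Sigma$ and the numbers $\|d\|$ and $\sqrt s\,\tau$ stay in a compact subset of $(0,\infty)$. Moreover,
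\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \max_{|J|\le\eta s}\|(\Sigma-I)_J\|=0 .
\]
\item[(T2)] $M_s(\hat x)\ge\tau$, the vector $g$ vanishes on $I_1(\hat x)$, and $\limsup\ell<L$.
\item[(T3)] $\kappa(J)\le2|J|/(\alpha s)+o(1)$, uniformly over $J\subseteq V$.
\end{itemize}
\end{definition}

A \emph{placement} is an injection $\sigma:V\to\{1,\dots,n\}\setminus T_0$. Given $\sigma$, we identify $U$ with a set of columns, pad vectors with zeros, and extend $\Sigma$ by the identity.

\subsection{Planting}
\begin{lemma}\label{lem:plant}
Given an $L$-trap, $A$ can be coupled with a random placement $\sigma$ and a matrix $\tilde A$ so that $\E\|A-\tilde A\|_F^2\to0$ and, conditionally on $\sigma$, the rows of $\tilde A$ are independent $\mathcal N(0,\Sigma/m)$.
\end{lemma}
\begin{proof}
Give each label in $V$ its own block of $q=\lfloor(n-s)/(2s)\rfloor$ columns outside $T_0$. Let $\sigma$ choose one column from each block, uniformly and independently. Draw $\tilde A$ as in the statement. Let $\mathbb P$ be the law of $\tilde A$ and $\mathbb Q$ the law of $A$. By (F3) it suffices to show that $\KL(\mathbb P\|\mathbb Q)=o(m)$. The placement is then added to the coupling through its conditional law given $\tilde A$.

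For $J\subseteq V$, let $\phi_J^\sigma$ be the likelihood ratio of the columns in $T_0\cup\sigma(J)$, planted at $\sigma$, against independent Gaussian columns. Then
\[
\frac{d\mathbb P}{d\mathbb Q}=q^{-|V|}\sum_{\sigma'}\phi_V^{\sigma'} .
\]
Condition on $\sigma$ and on the columns of $\tilde A$ in $T_0\cup\sigma(V)$. The other columns are independent $\mathcal N(0,I/m)$. Hence, if $\sigma'$ agrees with $\sigma$ exactly on $J$, the conditional mean of $\phi_V^{\sigma'}(\tilde A)$ is $\phi_J^\sigma(\tilde A)$. There are at most $q^{|V|-|J|}$ such $\sigma'$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\KL(\mathbb P\|\mathbb Q)\le\E\log\sum_{J\subseteq V}q^{-|J|}\phi_J^\sigma(\tilde A)
\le2s\log2+\E\max_{J\subseteq V}\big(\log\phi_J^\sigma(\tilde A)-|J|\log q\big).
\end{equation}

The principal submatrix of $\Sigma$ on $T_0\cup J$ has at most two eigenvalues $\lambda_{J,1},\lambda_{J,2}$ different from $1$, and they are bounded. Diagonalizing it gives
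\[
\log\phi_J^\sigma(\tilde A)=\frac m2\kappa(J)+\frac12\sum_{i=1}^2(\lambda_{J,i}-1)(X_{J,i}-m),\qquad X_{J,i}\sim\chi^2_m .
\]
There are at most $2^{2s+1}$ variables $X_{J,i}$. By (F2) and a union bound, $\E\max|X_{J,i}-m|=O(\sqrt{ms})=o(m)$. Finally, $\log q=\log(n/s)+O(1)$, so (T3) gives $\frac m2\kappa(J)-|J|\log q\le o(m)$. The right side of (\ref{eq:jensen}) is therefore at most $o(m)$.
\end{proof}

In the rest of this section $x^*$ and $\hat x$ are placed by $\sigma$, and $f$ is formed with the original matrix $A$ and $b=Ax^*$. Put
\[
\hat S=I_1(\hat x),\qquad \hat g=-\nabla f(\hat x)=A^TAd,\qquad E(t)=\big\|(|\hat g|-t)_+\big\|_{(s)},
\]
where absolute values and positive parts are entrywise. Fix $\varepsilon\in(0,1)$ with $\limsup\ell<(1-\varepsilon)L$.

\begin{lemma}\label{lem:approx}
W.h.p.\ $\|\hat g_{\hat S}\|=o(1)$, $E((1-\varepsilon)L\tau)=o(1)$, and $E(0)$ is at least a positive constant. For every $\vartheta\in(0,1)$ there is $\eta>0$ such that w.h.p.
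\begin{equation}\label{eq:curv}
\|A\delta\|^2\ge\vartheta\|\delta_J\|^2\qquad\text{whenever } |J|\le\eta s\text{ and }I_1(\delta)\subseteq\hat S\cup J .
\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde g=\tilde A^T\tilde Ad$. Since $|U|=o(m)$, (F1) gives $\|\tilde A_U^T\tilde A_U-\Sigma\|=o(1)$ w.h.p. Thus $\|\tilde g_U-g\|=o(1)$ and $\|\tilde Ad\|^2=p+o(1)$.

Given $\sigma$ and $\tilde A_U$, the entries of $\tilde g$ outside $U$ are centered Gaussians of variance $w=\|\tilde Ad\|^2/m$. For $t=(1-\varepsilon)L\tau$, the choice of $\varepsilon$ gives $t^2/(2w)\ge\log(n/s)$ w.h.p. The conditional mean of $\sum_{j\notin U}(|\tilde g_j|-t)_+^2$ is then at most
\[
nw\,e^{-t^2/(2w)}\le sw=O(s/m).
\]
The vector $g$ vanishes on $\hat S$, has at most $s$ nonzero entries, and satisfies $\|g\|_\infty\le t$ for large $n$. Its norm is bounded below by (T1). Markov's inequality now gives the first three claims for $\tilde g$. They pass to $\hat g$, because
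\[
\hat g-\tilde g=(A-\tilde A)^T\tilde Ad+A^T(A-\tilde A)d
\]
has $\|\cdot\|_{(s)}$ norm $o(1)$ by Lemmas \ref{lem:plant} and \ref{lem:uniform}(a).

For (\ref{eq:curv}), apply (F1) with $t=2\sqrt{\eta/\alpha}$ to the whitened columns of $\tilde A$ in $U\cup J$. By (\ref{eq:count}) we may take a union bound over the sets $J$ of size $\lfloor\eta s\rfloor$. W.h.p., all the vectors $\delta$ in question satisfy
\[
\|\tilde A\delta\|\ge\big(1-2\sqrt{\eta/\alpha}-o(1)\big)\|\delta\|_\Sigma .
\]
The same holds for $A$, since $\|A-\tilde A\|=o(1)$ and $\Sigma^{-1}$ is bounded. Moreover,
\[
\|\delta_J\|^2\le\|\delta_J\|_{\Sigma^{-1}}\|\delta\|_\Sigma,\qquad
\|\delta_J\|_{\Sigma^{-1}}^2\le\big(1+\|\Sigma^{-1}\|\,\|(\Sigma-I)_J\|\big)\|\delta_J\|^2 .
\]
By (T1), a small $\eta$ gives (\ref{eq:curv}).
\end{proof}

\subsection{Exact Stationarity}
The point $\hat x$ may violate stationarity in many coordinates, and repairing one coordinate changes the others. We make all the repairs at once by minimizing a potential near $\hat x$.

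\begin{proposition}\label{prop:transfer}
Let $L\ge1$ and let an $L$-trap be given. W.h.p.\ there is a placement for which (\ref{eq:model}) has a spurious $L$-stationary point if $L>1$, and a spurious $\eta_0s$-swap minimum if $L=1$. Here $\eta_0>0$ does not depend on $n$.
\end{proposition}
\begin{proof}
We work on the events of Lemmas \ref{lem:uniform}(a) and \ref{lem:approx}, with $n$ large.

\emph{Step 1: constants.} For an integer $N$ put $t_i=i(1-\varepsilon)L\tau/N$. Take $L_1\in(1,L)$ if $L>1$, and $L_1=1$ if $L=1$. We choose $N$ large, $L_1$ close to $L$ and $\vartheta<1$ close to $1$, so that
\begin{equation}\label{eq:margin}
t_{i+1}^2/\vartheta^2\le\vartheta^2\tau^2+(1-L_1^{-2})t_i^2\qquad(0\le i<N).
\end{equation}
This is possible because the limiting inequality is $t^2/L^2\le\tau^2$, which has slack at least $\varepsilon\tau^2$ for $0\le t\le t_N$. Let $\eta$ be given by Lemma \ref{lem:approx}, and put $c_1=(1-\vartheta)\mu_-/2$. Fix a constant $R>0$ with $2R^2\le\eta s\tau^2$.

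Let $\xi_i=\|\hat g_{\hat S}\|+E(t_i)$, so that $\xi_N=o(1)$. Let $i<N$ be the largest index with
\begin{equation}\label{eq:jump}
E(t_i)>(\mu_+/c_1)\,\xi_{i+1}.
\end{equation}
At an index $j$ where this inequality fails, $\xi_j\le(1+\mu_+/c_1)\xi_{j+1}$. Since $E(0)$ is bounded below and $N$ is fixed, the index $i$ exists and $\xi:=\xi_{i+1}=o(1)$.

\emph{Step 2: a barrier.} Define
\[
\Psi(x)=f(x)+\beta\,|I_1(x)\setminus\hat S|,\qquad\beta=\tfrac12(1-L_1^{-2})t_i^2 .
\]
Let $x=\hat x+\delta\in C_s$ with $\|\delta\|\le R$. Let $J_+=I_1(x)\setminus\hat S$ and $J_-=\hat S\setminus I_1(x)$. Each index of $J_-$ contributes at least $\tau^2$ to $\|\delta\|^2$, so $|J_+|\le|J_-|\le\eta s/2$. Combine (\ref{eq:curv}) for $J=J_+\cup J_-$ with Lemma \ref{lem:uniform}(a), using weights $\vartheta$ and $1-\vartheta$. This gives
\[
\tfrac12\|A\delta\|^2\ge\tfrac12\vartheta^2\big(\|\delta_{J_+}\|^2+\tau^2|J_+|\big)+c_1\|\delta\|^2 .
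\]
Also $\hat g^T\delta\le\xi\|\delta\|+t_{i+1}\|\delta_{J_+}\|_1$. Therefore
\[
\Psi(x)-\Psi(\hat x)\ge c_1\|\delta\|^2-\xi\|\delta\|
+\sum_{j\in J_+}\Big(\frac{\vartheta^2}2\delta_j^2-t_{i+1}|\delta_j|+\frac{\vartheta^2}2\tau^2+\beta\Big).
\]
Every term of the sum is nonnegative by (\ref{eq:margin}).

The function $\Psi$ is lower semicontinuous, so it has a minimizer $\bar x$ on $\{x\in C_s:\|x-\hat x\|\le R\}$. The last display gives $\|\bar x-\hat x\|\le\xi/c_1=o(1)$. Hence $\bar x$ minimizes $\Psi$ among the points of $C_s$ within distance $R/2$ of it. In particular, $\bar g=-\nabla f(\bar x)$ vanishes on $I_1(\bar x)$. We also have $\|\bar g-\hat g\|_{(s)}\le\mu_+\xi/c_1$. With (\ref{eq:jump}) and $E(t_N)=o(1)$, this yields
\begin{equation}\label{eq:gbar}
\|\bar g\|_\infty>t_i,\qquad\|\bar g_J\|\le L\tau\sqrt{|J|}+o(1)\quad(|J|\le s).
\end{equation}
Thus $\bar g\ne0$, and $\bar x$ is spurious.

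\emph{Step 3: the case $L>1$.} Let $j$ maximize $|\bar g_j|$, and suppose that $|\bar g_j|>LM_s(\bar x)$. Form $y\in C_s$ from $\bar x$ by deleting a nonzero entry of least magnitude if $\|\bar x\|_0=s$, and then adding $\bar g_je_j$. By (\ref{eq:gbar}), $\|y-\bar x\|=o(1)$. Since $L_2\le1+o(1)$,
\begin{equation}\label{eq:swapgain}
f(y)-f(\bar x)\le-\bar g_j^2+\frac{L_2}2(1+L^{-2})\bar g_j^2\le-\frac12\big(1-L^{-2}-o(1)\big)\bar g_j^2 .
\end{equation}
The right side is less than $-\beta$, because $L_1<L$ and $|\bar g_j|>t_i$. The penalty grows by at most $\beta$, so $\Psi(y)<\Psi(\bar x)$. This contradiction shows that $\bar x$ is $L$-stationary.

\emph{Step 4: the case $L=1$.} Now $\Psi=f$. Let $y\in C_s$ be such that $J=I_1(y)\setminus I_1(\bar x)$ has at most $\eta_0s$ elements. If $\|y-\bar x\|\le R/2$, then $f(y)\ge f(\bar x)$ by Step 2. Otherwise
\[
f(y)-f(\bar x)\ge\|y-\bar x\|\big(\mu_-R/4-\|\bar g_J\|\big).
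\]
By (\ref{eq:gbar}) and (T1), this is positive for a small constant $\eta_0$.
\end{proof}

\section{The Threshold for a Fixed Signal}\label{sec:fixed}
\subsection{A Variational Criterion}
We summarize a spurious point by four pieces of data. They are its restriction $z$ to $T$, the negative gradient $g$ on $T$, its norm $c$ outside $T$, and its smallest nonzero magnitude $\tau$.

\begin{definition}
A \emph{profile} of $x^*$ is a tuple $(z,g,c,\tau)$, with $z,g\in\R^T$ and $c,\tau>0$, that has the following properties. The vector $z$ has $k\ge1$ zero entries, and $c^2\ge k\tau^2$. Whenever $z_i\ne0$, we have $|z_i|\ge\tau$ and $g_i=0$. Finally, $\nu>0$, where
\[
v=x^*-z-g,\qquad\nu=v^Tg,\qquad p=g^Tx^*=\nu+\|g\|^2 .
\]
The \emph{cost} of the profile is $\cost=\|v\|^2/c^2+\psi(\nu/c^2)$. Its \emph{level} $\ell$ is given by the last formula in (\ref{eq:level}).
\end{definition}

Cost and level are unchanged when $x^*$ and the profile are scaled together. If $\|g\|_\infty\le\gamma\tau$, then $\|g\|\le\gamma\sqrt k\,\tau\le\gamma c$. Since $\nu\le\|v\|\|g\|$, this gives
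\begin{equation}\label{eq:costlower}
\cost\ge2/\af(\gamma).
\end{equation}
The relevant profiles are those that satisfy
\begin{equation}\label{eq:budget}
\cost\le\frac{2k}{\alpha s}+o(1).
\end{equation}

\begin{theorem}\label{thm:criterion}
Let $x^*$ be a fixed signal and $L>0$ a constant.
\begin{enumerate}
\item[(a)] W.h.p., every spurious $L$-stationary point yields a profile with (\ref{eq:budget}) and $\ell\le L+o(1)$.
\item[(b)] Conversely, let $L\ge1$, and suppose that there are profiles with (\ref{eq:budget}) and $\limsup\ell<L$. Then w.h.p.\ there is a spurious $L$-stationary point if $L>1$, and a spurious CW minimum if $L=1$. If $L=1$ and also $\|v\|_\infty=O(\tau)$, the point can be taken to be an $\eta_0s$-swap minimum for a constant $\eta_0>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $x$ be spurious and $L$-stationary. Scale so that $d=x^*-x$ is a unit vector. Since $-\nabla f(x)^Td=\|Ad\|^2\ge\mu_-$, the gradient is nonzero, and so $\tau=M_s(x)>0$. Put
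\[
F=I_1(x)\setminus T,\qquad z=x_T,\qquad g=-\nabla_Tf(x),\qquad c=\|x_F\| .
\]
Then $|F|=k$, $c^2\ge k\tau^2$ and $\|g\|_\infty\le L\tau$. Since the gradient vanishes on $I_1(x)$,
\begin{equation}\label{eq:ident}
g=A_T^TAd,\qquad p=g^Td_T=\|Ad\|^2 .
\end{equation}
Thus $\mu_-\le p\le\|g\|\le Lc$, so $k\ge1$ and $c$ is bounded below.

By Lemma \ref{lem:uniform}(a), $\|Py\|^2=(1+o(1))\|A_T^Ty\|^2$ for all $y$. From $Ax_F=A_Td_T-Ad$ and $v=d_T-g$ we obtain
\[
\|PAx_F\|^2=\|v\|^2+o(1),\qquad
\|(I-P)Ax_F\|^2=\|Ad\|^2-\|PAd\|^2=\nu+o(1).
\]
Apply Lemma \ref{lem:uniform}(b) to $u=x_F/c$. The sublevel sets of $\psi$ are compact in $(0,\infty)$, so $\nu>0$ and (\ref{eq:budget}) holds. Finally, $Ad$ is the least squares residual on $I_1(x)$. Lemma \ref{lem:uniform}(d) gives $L^2\tau^2\ge(2-o(1))p/(\alpha s)$, and so $\ell\le L+o(1)$.

(b) Scale so that $c=1$. By (\ref{eq:budget}), $\|v\|$ is bounded and $\nu$ stays in a compact subset of $(0,\infty)$. By (\ref{eq:costlower}) and (\ref{eq:budget}), $k/s$ is bounded below. The inequalities $\nu\le\|v\|L\sqrt k\,\tau$ and $k\tau^2\le1$ show that $\sqrt s\,\tau$ is bounded above and below.

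We first arrange that
\begin{equation}\label{eq:spread}
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\omega_n(\eta)=0,\qquad\omega_n(\eta)=\max_{|J|\le\eta s}\|v_J\|^2 .
\end{equation}
This is automatic if $\|v\|_\infty=O(\tau)$. In general, it suffices to prove the conclusion along a further subsequence of any given subsequence. We may thus assume that $\omega_n(\eta)\to\omega(\eta)$ for rational $\eta>0$. Choose $\eta_n\to0$ so slowly that $\omega_n(\eta_n)\to\omega(0+)$. Let $Z$ index the $\lfloor\eta_ns\rfloor$ entries of $v$ of largest magnitude. For rational $\eta$, a set $J$ disjoint from $Z$ with $|J|\le\eta s$ has
\[
\|v_J\|^2\le\omega(2\eta)-\omega(0+)+o(1).
\]
For $i\in Z$, reset $g_i=0$ and let $z_i$ be a nearest point to $x_i^*$ with $|z_i|\ge\tau$. The new $v_i$ satisfies $|v_i|\le\tau$, so (\ref{eq:spread}) holds. The old $g_Z$ and the new $v_Z$ have norm $o(1)$. Hence $\nu$, $p$ and $k/s$ change by $o(1)$, and $\|v\|^2$ grows by at most $o(1)$. The hypotheses of (b) are preserved.

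Now take $T_0=T$ and a set $V$ of $k$ labels. Let $u$ equal $1/\sqrt k$ on $V$ and zero on $T$, and put
\[
\hat x=z+u,\qquad\Sigma=I+vu^T+uv^T+(\|v\|^2+\nu-1)uu^T .
\]
Here $d=v+g-u$, so $u^Td=-1$ and $v^Td=\|v\|^2+\nu$. It follows that $\Sigma d=g$ and $g^Td=p$, which gives (T2). On the span of $v$ and $u$, the matrix $\Sigma$ has determinant $\nu$ and trace $1+\|v\|^2+\nu$. Together with (\ref{eq:spread}), this gives (T1).

Let $J\subseteq V$ and $\rho=|J|/k$. By a Schur complement, the principal submatrix on $T\cup J$ has determinant $1+\rho(\nu-1)$. Its trace exceeds its order by $\rho(\|v\|^2+\nu-1)$. Since $\psi$ is convex and $\psi(1)=0$,
\[
\kappa(J)=\rho\|v\|^2+\psi\big(1+\rho(\nu-1)\big)\le\rho\,\cost\le\frac{2|J|}{\alpha s}+o(1).
\]
This is (T3). The signal is supported in $T_0$, so it does not depend on the placement. Proposition \ref{prop:transfer} completes the proof.
\end{proof}

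\subsection{The Threshold in Closed Form}
Define the \emph{effective sparsity}
\[
s_{\mathrm{eff}}(x^*)=\max_{M:\,x_M^*\ne0}\frac{\|x_M^*\|_1^2}{\|x_M^*\|^2}\le\|x^*\|_0 .
\]
The choice $\theta=1$ in the next theorem covers every fixed signal.

\begin{theorem}\label{thm:fixed}
Fix $\theta\in(0,1]$ and $L>0$, and let $x^*$ be a fixed signal.
\begin{enumerate}
\item[(a)] If $s_{\mathrm{eff}}(x^*)\le\theta s$ and $\alpha>\af(L\sqrt\theta)$, then w.h.p.\ $x^*$ is the only $L$-stationary point.
\item[(b)] Suppose that $x^*$ has $\lfloor\theta s\rfloor$ nonzero entries, all of equal magnitude, that $L\ge1$, and that $\alpha<\af(L\sqrt\theta)$. Then w.h.p.\ there is a spurious $L$-stationary point if $L>1$. If $L=1$, then w.h.p.\ there is a spurious $\eta_0s$-swap minimum, for a constant $\eta_0>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem \ref{thm:criterion}(a), it suffices to rule out an infinite sequence of profiles with (\ref{eq:budget}) and $\|g\|_\infty\le L'\tau$. Here $L'>L$ is chosen with $\alpha>\af(L'\sqrt\theta)$.

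Scale so that $c=1$. Let $M$ be the zero set of $z$, and let $g'$ be the orthogonal projection of $g$ onto the line through $x_M^*$. Then $\|g'\|=p/\|x_M^*\|\le L'\tau\sqrt{\theta s}$. Since $v_M=x_M^*-g$, we have $v^T(g-g')=-\|g-g'\|^2\le0$. Hence $\nu\le\|v\|\|g'\|$. Using $\tau^2\le1/k$ and $k\le s$, we get
\[
\cost\ge\frac ks\cdot\frac{\nu^2}{\theta L'^2}+\psi(\nu)\ge\frac ks\cdot\frac{2}{\af(L'\sqrt\theta)} .
\]
By (\ref{eq:costlower}) and (\ref{eq:budget}), $k/s$ is bounded below. The last display therefore contradicts (\ref{eq:budget}) for large $n$.

(b) Choose $\gamma<L\sqrt\theta$ with $\af(\gamma)=\alpha$, and let $t$ be as in (\ref{eq:parfix}). Scale the signal so that $\|x^*\|=\gamma+t/\gamma$, and take
\[
z=0,\qquad g=\gamma x^*/\|x^*\|,\qquad c=1,\qquad\tau=1/\sqrt s .
\]
Then $k=s$, $\|v\|=t/\gamma$ and $\nu=t$, so $\cost=2/\alpha$. Also $\|v\|_\infty=O(\tau)$ and $\|g\|_\infty/\tau\to\gamma/\sqrt\theta<L$.

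It remains to check the second term of the level. We have $p=\gamma^2+t=t(1+t)/(1-t)$. The trapezoid bound $-\log t\le\frac12(1-t)(1+1/t)$ and (\ref{eq:parfix}) give $2/\alpha\le(1-t)/(2t)$. Thus
\[
\frac{2p}{\alpha s\tau^2}\le\frac{1+t}2<1\le L^2 .
\]
Theorem \ref{thm:criterion}(b) applies.
\end{proof}

Overestimating the sparsity raises the threshold. For a flat signal with $s_0\sim\theta s$ nonzero entries and $L=1$, the critical number of measurements is
\[
\frac{2\,s_0\log(n/s_0)}{\min_{t>0}\{\theta\psi(t)+t^2\}},
\]
which increases as $\theta$ decreases. At a given budget $s$, a signal with widely varying magnitudes needs fewer measurements. For example, $t=1/4$ in (\ref{eq:parfix}) gives $\af(1/\sqrt6)<2$.

The experiments in \cite{AP} use Gaussian amplitudes. For these too, spurious points survive beyond the threshold of $\ell_1$ minimization.

\begin{corollary}
Let the entries of $x^*$ on $T$ be independent $\mathcal N(0,1)$, independent of $A$. If $1.5\le\alpha\le2.5$, then w.h.p.\ there is a spurious CW minimum.
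\end{corollary}
\begin{proof}
Take $z=0$, $\tau=0.85$, $c^2=s\tau^2$ and $g_i=0.7\,\mathrm{sign}(x_i^*)\min\{|x_i^*|,1.2\}$. By the law of large numbers, $p/s$, $\nu/s$ and $\|v\|^2/s$ converge in probability. To four decimals the limits are $0.5389$, $0.2276$ and $0.2335$. Hence w.h.p.
\[
\cost<0.795<2/\alpha,\qquad \ell^2\le\max\{(0.84/0.85)^2,\,1.495/\alpha\}<1 .
\]
Condition on $x^*$ and apply Theorem \ref{thm:criterion}(b).
\end{proof}

\section{The Threshold for All Signals}\label{sec:all}
We now allow the signal to depend on $A$.

\begin{theorem}\label{thm:all}
Fix $L>0$.
\begin{enumerate}
\item[(a)] If $\alpha>\au(L)$, then w.h.p.\ every $x^*\in C_s$ is the only $L$-stationary point of (\ref{eq:model}) with $b=Ax^*$.
\item[(b)] Let $L\ge1$ and $\alpha<\au(L)$. Then w.h.p.\ some $x^*\in C_s$ has a spurious $L$-stationary point if $L>1$, and a spurious $\eta_0s$-swap minimum if $L=1$, for a constant $\eta_0>0$.
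\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $x\ne x^*$ be $L$-stationary, and scale so that $d=x^*-x$ is a unit vector. As before, $\|x\|_0=s$. Put $M=I_1(x^*)\setminus I_1(x)$, $F=I_1(x)\setminus I_1(x^*)$ and $g=-\nabla_Mf(x)$. Since $|M|\le|F|$, we have $\|g\|\le L\|d_F\|$. Moreover,
\begin{equation}\label{eq:ident2}
g=A_M^TAd,\qquad p:=g^Td_M=\|Ad\|^2 .
\end{equation}
Let $a=\|d_M\|$ and $t=\|g\|/a$. Then $p\le ta^2$, and $1\ge a^2+\|d_F\|^2\ge a^2(1+t^2/L^2)$. Lemma \ref{lem:uniform}(c) gives
\[
\frac4\alpha+o(1)\ge\frac{\|g\|^2}p-1-\log p\ge\psi(t)-\log a^2\ge\psi(t)+\log\Big(1+\frac{t^2}{L^2}\Big)\ge\frac4{\au(L)} .
\]
This is impossible for large $n$.

(b) Choose $\gamma<L$ with $\au(\gamma)=\alpha$, and let $t$ be as in (\ref{eq:parall}). Put $\lambda=(1+t)/2$ and $\rho=t/\gamma$. Then $\rho^2=(1-t)/(1+t)$ and $\lambda(1-\rho^2)=t$.

Take $T_0=\emptyset$ and $V=V_1\cup V_2$, with $V_1,V_2$ disjoint and of size $s$. Let $u_i$ equal $1/\sqrt s$ on $V_i$ and zero elsewhere. Define
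\[
\Sigma=I+(\lambda-1)(u_1u_1^T+u_2u_2^T)+\lambda\rho\,(u_1u_2^T+u_2u_1^T),
\]
and take $x^*=u_1/\rho$, $\hat x=u_2$ and $\tau=1/\sqrt s$. The eigenvalues of $\Sigma$ are $1$ and $\lambda(1\pm\rho)$, and (T1) holds.

We compute $g=\Sigma d=\gamma u_1$ and $p=\gamma/\rho=t(1+t)/(1-t)$. Using $\log y\le y-1$ in (\ref{eq:parall}),
\[
\frac{4p}\alpha\le p\Big(t-1+\frac{(1-t)(2+t)}{t(1+t)}\Big)=2-t^2 .
\]
Hence $\ell=\max\{\gamma,\sqrt{2p/\alpha}\}<L$, which gives (T2).

If $J$ contains a fraction $a_i$ of $V_i$, then
\[
\kappa(J)=(a_1+a_2)(\lambda-1)-\log\Big[\big(1+a_1(\lambda-1)\big)\big(1+a_2(\lambda-1)\big)-a_1a_2\lambda^2\rho^2\Big].
\]
The bracket is positive on $[0,1]^2$ and affine in each variable, so $\kappa$ is convex in each variable. It is therefore enough to check $\kappa\le2(a_1+a_2)/\alpha$ at the four corners. At $(0,0)$ both sides vanish. At $(1,1)$,
\[
\kappa=2\psi(\lambda)-\log(1-\rho^2)=t-1-\log(\lambda t)=4/\alpha .
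\]
This also shows that $\psi(\lambda)\le2/\alpha$, which is the inequality at $(1,0)$ and $(0,1)$. Thus (T3) holds, and Proposition \ref{prop:transfer} applies.
\end{proof}

\section{Algorithm and Convergence Analysis}\label{sec:alg}
In this section, \emph{above the threshold} means that the hypotheses of Theorem \ref{thm:fixed}(a) or \ref{thm:all}(a) hold with $L=1$. \emph{Below the threshold} means that those of Theorem \ref{thm:fixed}(b) or \ref{thm:all}(b) hold with $L=1$. Signals are quantified as in the respective theorem.

\subsection{CW Minima and Bregman Stationarity}
\begin{corollary}\label{cor:cw}
Let $1\le r=o(s)$. Above the threshold, w.h.p.\ no spurious point has any of the following properties: $r$-swap minimality, CW minimality, Bregman stationarity for all admissible kernels, Bregman stationarity for all DSMs. Below the threshold, w.h.p.\ one spurious point has all four.
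\end{corollary}
\begin{proof}
Above the threshold, continuity of $\af$ and $\au$ gives a constant $L>1$ for which part (a) of the theorem still applies. W.h.p.\ $L_2\le L$, so each property implies $L$-stationarity by Lemma \ref{lem:hier}. Below the threshold, apply Lemma \ref{lem:hier} to the $\eta_0s$-swap minimum.
\end{proof}

Below the threshold, a single spurious point is thus a fixed point of every weighted or Bregman hard thresholding step with an admissible kernel. This holds however the kernels are computed or alternated.

\subsection{A Swap Method}
Algorithm \ref{alg:swap} is a standard exchange scheme, close to those in \cite{JTD,BE}.

\begin{algorithm}[ht]
\caption{Swap Method}\label{alg:swap}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a set $S$ of $s$ indices
\STATE Let $x$ minimize $f$ over the vectors supported in $S$
\WHILE{$\nabla f(x)\ne0$}
\STATE Choose $i\in S$ minimizing $|x_i|$, and $j$ maximizing $|\nabla_jf(x)|$
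\STATE Put $S'=(S\setminus\{i\})\cup\{j\}$, and let $x'$ minimize $f$ over the vectors supported in $S'$
\STATE If $f(x')\ge f(x)$, stop; otherwise set $(S,x)=(S',x')$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Let $x_{\min}^*$ be the smallest nonzero magnitude of $x^*\ne0$. Above the threshold, w.h.p.\ Algorithm \ref{alg:swap} reaches $x^*$ from every starting set in $O(s\log(2\|x^*\|/x_{\min}^*))$ iterations. Below the threshold, w.h.p.\ it stops at a spurious point for some starting set.
\end{theorem}
\begin{proof}
Take $L>1$ as in the previous proof. An iterate $x\ne x^*$ is not $L$-stationary. The computation in (\ref{eq:swapgain}) then gives $f(x')\le f(x)-c_2\|\nabla f(x)\|_\infty^2$ for a constant $c_2>0$. Since the gradient vanishes on $S$,
\[
2f(x)=\nabla f(x)^T(x-x^*)\le\sqrt s\,\|\nabla f(x)\|_\infty\|x-x^*\|\le\|\nabla f(x)\|_\infty\sqrt{2sf(x)/\mu_-}.
\]
Thus $f(x')\le(1-2c_2\mu_-/s)f(x)$. Initially $2f(x)\le\mu_+\|x^*\|^2$. Once $2f(x)<\mu_-(x_{\min}^*)^2$, the set $S$ contains $I_1(x^*)$, and so $x=x^*$.

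Below the threshold, start from the support of the spurious swap minimum. Its gradient is nonzero, so this support has size $s$.
\end{proof}

\subsection{Noisy Measurements}
\begin{corollary}
Under the hypotheses of Theorem \ref{thm:fixed}(a) or \ref{thm:all}(a), there is a constant $K$ such that the following holds w.h.p. For every $w\in\R^m$, every $L$-stationary point $x$ of (\ref{eq:model}) with $b=Ax^*+w$ satisfies $\|x-x^*\|\le K\|w\|$.
\end{corollary}
\begin{proof}
Otherwise there is a sequence of instances with $n\to\infty$ that satisfy Lemma \ref{lem:uniform}(a)--(c) and, after scaling, have $\|x^*-x\|=1$ and $\|w\|\to0$. Define $g$ as before, using the gradient of the noisy objective. By Lemma \ref{lem:uniform}(a), the identities (\ref{eq:ident}) and (\ref{eq:ident2}) hold up to $o(1)$. In particular, the gradient is nonzero and $p$ is bounded below.

The derivation of (\ref{eq:budget}) uses only stationarity and these identities up to $o(1)$. So does the final chain of inequalities in the proof of Theorem \ref{thm:all}(a). The proof of Theorem \ref{thm:fixed}(a) uses only (\ref{eq:budget}) and $\|g\|_\infty\le L\tau$. We reach the same contradictions.
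\end{proof}

\section{Conclusion}
For Gaussian measurements with $s\to\infty$ and $n/s\to\infty$, we have found the sample size at which local optimality in (\ref{eq:model}) implies exact recovery. CW minimality, exchanges of $o(s)$ indices, all DSMs together and all admissible kernels together have the same threshold. It is about $4.51\,s\log(n/s)$ for the worst fixed signal and $9.71\,s\log(n/s)$ for all signals.

The results concern the existence of spurious points. They do not decide whether a run started at zero reaches one. For $L$-stationarity with $L\le1$ we have proved only the nonexistence statements. Since $\af(L)\to0$ as $L\to0$, sufficiently long steps remove all spurious fixed points at any fixed $\alpha$. This is consistent with the benefit of line search and restarts reported in \cite{AP}, although such steps need not converge. Exact thresholds for bounded $n/s$ remain open.

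\appendix
\section{Proof of Lemma \ref{lem:uniform}}\label{ap:uniform}
For fixed $\zeta\in(0,1)$, the unit sphere of $\R^k$ with $k\le2s$ has a $\zeta$-net of size at most $(3/\zeta)^k=e^{o(m)}$. In (b)--(d) it suffices to prove the claim with an arbitrary fixed error in place of $o(1)$, and then let that error tend to zero slowly.

\emph{Part (a).} The upper bound follows from (F1) with $t=3/\sqrt\alpha$ and (\ref{eq:count}). The bound on $L_2$ follows from (F1) with $t=3\sqrt{(\log n)/m}$ and a union bound over pairs. The bound on $A_T$ follows from (F1) and $s=o(m)$.

For the lower bound, choose $t\in(0,1/2)$ with $\psi(4t^2)>4/\alpha$. Take a $(t/\sqrt{\mu_+})$-net of the unit sphere on each support of size $2s$. By (F2) and (\ref{eq:count}), w.h.p.\ $\|Ad\|\ge2t$ at every net point. The upper bound then gives $\|Ad\|\ge t$ for every unit $d\in C_{2s}$.

\emph{A tail bound.} Let $X\sim\chi^2_{k'}$ and $Y\sim\chi^2_{m'}$ be independent, with $k'\le2s$ and $m-s\le m'\le m$. For $\vartheta\in(0,1)$ we have $\E e^{\vartheta X/2}\le(1-\vartheta)^{-s}$. By (F2), $\E e^{\vartheta m'\psi(Y/m')/2}\le2/(1-\vartheta)$. Markov's inequality with $\vartheta=1-s/m$ gives, uniformly for bounded $y\ge0$,
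\begin{equation}\label{eq:tail}
\Pr\big(X/m+\psi(Y/m')>y\big)\le2(m/s)^{s+1}e^{-\vartheta m'y/2}=e^{-my/2+o(m)} .
\end{equation}

\emph{Part (b).} For a fixed $u$, the vector $Au$ is independent of $P$. Hence $X=m\|PAu\|^2$ and $Y=m\|(I-P)Au\|^2$ are independent, with laws $\chi^2_s$ and $\chi^2_{m-s}$. Apply (\ref{eq:tail}) with $y=2k/(\alpha s)+\varepsilon$. By (\ref{eq:count}), w.h.p.\ $X/m+\psi(Y/(m-s))\le y$ for all $k\le s$ and all points of a $\zeta$-net on each support of size $k$.

At these points the pair $(X/m,Y/(m-s))$ lies in a compact subset of $[0,\infty)\times(0,\infty)$ that does not depend on $\zeta$. Pass from a net point to a nearby unit vector on the same support, and replace $m-s$ by $m$. By (a), the pair changes by $O(\zeta)+o(1)$. For small $\zeta$, uniform continuity gives the claim with error $2\varepsilon$.

\emph{Part (c).} Fix $U$ and $d$, and put $p=\|Ad\|^2$, so that $mp\sim\chi^2_m$. The matrix $A_U(I-dd^T)$ is independent of $Ad$. It follows that $\|A_U^TAd\|^2=p^2+pX/m$, where $X\sim\chi^2_{2s-1}$ is independent of $p$. The left side of (c) therefore equals $X/m+\psi(p)$. Apply (\ref{eq:tail}) with $y=4/\alpha+\varepsilon$, and take a union bound over the sets $U$ and their nets. By (a), the left side of (c) is Lipschitz in $d$ on each sphere, with a constant that depends only on $\alpha$. This extends the bound to all $d$.

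\emph{Part (d).} The residual $r_S$ depends only on the columns in $S\cup T$, and we may assume that it is nonzero. Given those columns, the numbers $\sqrt m\,(A^Tr_S)_j/\|r_S\|$ for $j\notin S\cup T$ are independent standard Gaussians. For large $n$, each exceeds $\sqrt{2(1-\varepsilon)\log(n/s)}$ in magnitude with probability at least $(n/s)^{-1+\varepsilon/2}$. The probability that none does is at most $\exp(-\frac12s(n/s)^{\varepsilon/2})$. There are at most $\exp(s\log(en/s))$ sets $S$, and $n/s\to\infty$, so a union bound completes the proof. \qed

\end{document}
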